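\documentclass{siamltex}

\usepackage[leqno]{amsmath}
\usepackage{amssymb}
\newtheorem{remark}{Remark}
\renewcommand{\d}{\,\mathrm{d}}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\K}{K}
\DeclareMathOperator{\spann}{span}

\begin{document}

\title{A short proof of optimality and error bounds for the Zolotarev filter in FEAST}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Zolotarev filter of G\"uttel, Polizzi, Tang, and Viaud for the FEAST eigensolver is a best rational approximant of type $(2m,2m)$ to the function that equals $1$ for real $|z|\le G$ and $0$ for real $|z|\ge 1/G$, where $0<G<1$. We give a short proof of this result and of the theorem of Zolotarev behind it, without appeal to the transformation theory of elliptic functions. The approximant is written as a midpoint sum, which the addition formula turns into an average of equally spaced translates of Jacobi's function $\dn$. Equioscillation follows from periodicity alone, and the exact error is read off from a Fourier series. We obtain the original upper error bound and a corrected lower bound; the original lower bound is known to be in error.
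\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{A SHORT PROOF FOR THE ZOLOTAREV FILTER}{A SHORT PROOF FOR THE ZOLOTAREV FILTER}

\section{Introduction}

Consider the eigenproblem
\[
 A\mathbf x=\lambda B\mathbf x
\]
with Hermitian matrices $A,B\in\mathbb C^{N\times N}$, the latter positive definite. Polizzi's FEAST method \cite{Pol09} finds the eigenvalues in a search interval, say $(-1,1)$, by subspace iteration with a rational function $r$ of $M=B^{-1}A$. It converges quickly if $r$ is close to $1$ at the wanted eigenvalues and close to $0$ at the others. For a gap parameter $0<G<1$, one is thus led to approximate the indicator function $\ind_{[-G,G]}$ uniformly on
\[
 \Omega_G=[-\infty,-G^{-1}]\cup[-G,G]\cup[G^{-1},\infty].
\]

The main result of G\"uttel, Polizzi, Tang, and Viaud \cite[Cor.~4.2]{GPTV} solves this problem. It gives an explicit best approximant of type $(2m,2m)$ whose error equioscillates, whose poles lie in conjugate pairs on the unit circle, and whose error is at most $2\rho^m$ with an explicit $\rho=\rho(G)<1$. Its proof transplants two results which are quoted there without proof: Zolotarev's theorem on the sign function \cite{Zol77,Akh90}, and an error estimate from \cite{ML05}. Our purpose is to prove the corollary together with these two ingredients.

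The usual proof of Zolotarev's theorem rests on a transformation of order $2m$, that is, an identity between elliptic functions of two different moduli; see \cite[Chap.~9]{Akh90} and the concise accounts in \cite{Chiu02,Ken04}. We start instead from the partial fraction form. After the substitution $x=1/\dn u$, each partial fraction is a sum of two translates of $\dn$, and together the translates are equally spaced over a period. Their sum is therefore even and has a short period. Any such function equioscillates, so there is no need to identify it.

Several ingredients have earlier sources. The quadrature rule is the one used for the matrix square root by Hale, Higham, and Trefethen \cite[Method~3]{HHT08}, who point out its connection with Zolotarev's approximant. Sums of equally spaced translates of elliptic functions go back to Jacobi \cite{Jac29}, and the sum used here is a generalized Landen formula in the terminology of Khare and Sukhatme \cite{KS02}. Computing a quadrature error by aliasing is standard \cite{TW14}, as is the comparison argument that leads from equioscillation to optimality. The contribution of this note is the proof assembled from them.

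Two points in the statement of \cite[Cor.~4.2]{GPTV} need amending, and both are known. First, there are two best approximants of type $(2m,2m)$; see \cite{Ken04} and the history in \cite[\S1.2]{Bog21}. We show that the filter is the only one without real poles. Second, the lower error bound stems from a misprinted formula, as Beckermann and Townsend found \cite[App.~A]{BT17}, and it is false for $\rho^m\ge1/3$. In its place we prove an exact formula for the error and a lower bound valid for all $m$ and $G$.

Section~\ref{sec:feast} recalls how the filter governs the convergence of FEAST. Section~\ref{sec:quad} introduces the midpoint rule, and Section~\ref{sec:zolo} derives from it Zolotarev's theorem, the error, and the main result, Corollary~\ref{cor:main}. Section~\ref{sec:comp} compares the argument with earlier proofs.

\section{The FEAST method}\label{sec:feast}

Fix $1\le n<N$, a matrix $Y_0\in\mathbb C^{N\times n}$, and a rational function $r$ with no pole at an eigenvalue of $M$. For $k\ge1$, FEAST computes
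\[
 Z_k=r(M)Y_{k-1},\qquad Y_k=Z_kW_k,
\]
where $W_k$ is an eigenvector matrix of the pencil $(Z_k^*AZ_k,Z_k^*BZ_k)$, normalized by $Y_k^*BY_k=I$. Such a matrix exists, and is invertible, whenever $Z_k$ has rank $n$.

Let $(\lambda_j,\mathbf x_j)$ be $B$-orthonormal eigenpairs with $|r(\lambda_1)|\ge\cdots\ge|r(\lambda_N)|$, and write $X_n=[\mathbf x_1,\ldots,\mathbf x_n]$ and $\|\mathbf w\|_B^2=\mathbf w^*B\mathbf w$. The next theorem is \cite[Lemma~2.1 and Thm.~2.2]{GPTV}; see also \cite{TP14}. The argument is the classical one of \cite[Thm.~5.2]{Saa92}, arranged so that the same vectors give both the rank and the estimate.

\begin{theorem}\label{thm:feast}
Suppose that $r(\lambda_n)\ne0$ and that $X_n^*BY_0$ is invertible. Then, for all $k\ge1$, the matrix $Z_k$ has rank $n$ and $\spann(Z_k)=\spann(r(M)^kY_0)$. If $P_k$ is the $B$-orthogonal projector onto this space, then
\[
 \|(I-P_k)\mathbf x_j\|_B\le\alpha_j\left|\frac{r(\lambda_{n+1})}{r(\lambda_j)}\right|^k,\qquad j=1,\ldots,n,
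\]
with constants $\alpha_j$ independent of $k$.
\end{theorem}

\begin{proof}
The $j$th column of $Y_0(X_n^*BY_0)^{-1}$ is $\mathbf x_j+\mathbf e_j$ with $\mathbf e_j$ in the span of $\mathbf x_{n+1},\ldots,\mathbf x_N$. Hence $\mathcal V_k=\spann(r(M)^kY_0)$ contains the $n$ independent vectors
\[
 \mathbf x_j+r(\lambda_j)^{-k}r(M)^k\mathbf e_j,\qquad j=1,\ldots,n.
\]
If $Y_{k-1}$ spans $\mathcal V_{k-1}$, then $Z_k$ spans $\mathcal V_k$ and has rank $n$, so $Y_k$ is defined and spans $\mathcal V_k$. This proves the first claim by induction. Since $\|r(M)^k\mathbf e_j\|_B\le|r(\lambda_{n+1})|^k\|\mathbf e_j\|_B$, the displayed vectors give the estimate with $\alpha_j=\|\mathbf e_j\|_B$.
\end{proof}

\section{A midpoint rule for the sign function}\label{sec:quad}

\subsection{Elliptic functions}

For a modulus $0<\kappa<1$ put $\kappa'=\sqrt{1-\kappa^2}$ and
\[
 K=\K(\kappa)=\int_0^1\frac{\d t}{\sqrt{(1-t^2)(1-\kappa^2t^2)}},\qquad K'=\K(\kappa').
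\]
The Jacobi functions of modulus $\kappa$ satisfy $\sn^2+\cn^2=\kappa^2\sn^2+\dn^2=1$. The function $\dn$ is even, has period $2K$, and decreases strictly from $1$ to $\kappa'$ on $[0,K]$. The quotient $\sn/\cn$ is odd, has period $2K$, and increases strictly from $0$ to $\infty$ on $[0,K)$. We use three textbook formulas \cite[\S\S22.8, 22.4, 22.11]{DLMF}:
\begin{gather}
 \dn(u+v)+\dn(u-v)=\frac{2\dn u\,\dn v}{1-\kappa^2\sn^2u\,\sn^2v},\label{eq:add}\\
 \dn(u+iK')=-i\,\frac{\cn u}{\sn u},\label{eq:shift}\\
 \dn u=\frac{\pi}{K}\,\varphi_q\Big(\frac{\pi u}{K}\Big),\qquad
 \varphi_q(\theta):=\sum_{\nu\in\mathbb Z}\frac{e^{i\nu\theta}}{q^\nu+q^{-\nu}}.\label{eq:fourier}
\end{gather}
The first two are identities of meromorphic functions. In the Fourier series \eqref{eq:fourier}, $u$ is real and $q=\exp(-\pi K'/K)$ is the \emph{nome} of $\kappa$.\footnote{To obtain \eqref{eq:fourier}, integrate $\dn(u)e^{i\nu\pi u/K}$ around the rectangle with corners $\pm K$ and $\pm K+2iK'$. The only pole is at $iK'$, with residue $-i$, and $\dn(u+2iK')=-\dn u$. So the integral over $[-K,K]$ equals $2\pi q^\nu/(1+q^{2\nu})$.} This series will be needed only to evaluate the error.

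\subsection{The quadrature rule}

Fix $R>1$ and an integer $m\ge1$, and set
\[
 \kappa=\sqrt{1-R^{-2}},\qquad h=\frac{K}{2m},\qquad
 c_j=\frac{\sn^2(jh)}{\cn^2(jh)}\quad(j=1,\ldots,2m-1).
\]
Then $0<c_1<\cdots<c_{2m-1}$, and $x=1/\dn u$ increases from $1$ to $R$ as $u$ runs through $[0,K]$. In the integral
\[
 \sgn(x)=\frac2\pi\int_0^\infty\frac{x}{x^2+y^2}\d y
\]
we substitute $y=\sn v/\cn v$ and apply the midpoint rule on $[0,K]$, with nodes $v_j=(2j-1)h$. This suggests the definition
\begin{equation}\label{eq:rule}
 \sigma_m(x):=\frac{4h}{\pi}\sum_{j=1}^m\frac{\dn v_j}{\cn^2v_j}\,\frac{x}{x^2+c_{2j-1}}.
\end{equation}
Let $V=\{\pm v_1,\ldots,\pm v_m\}$. This set represents each odd multiple of $h$ exactly once modulo $2K=4mh$. Thus $V=-V$, and $V+2h=V$ modulo $2K$.

\begin{lemma}\label{lem:average}
We have the identity of meromorphic functions
\begin{equation}\label{eq:average}
 S(u):=\sigma_m\Big(\frac1{\dn u}\Big)=\frac{2h}{\pi}\sum_{v\in V}\dn(u+v).
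\end{equation}
In particular, $S$ is even and has period $2h$.
\end{lemma}

\begin{proof}
With $x=1/\dn u$, the denominator in \eqref{eq:add} is $\cn^2v+x^{-2}\sn^2v$. Hence
\[
 \dn(u+v_j)+\dn(u-v_j)=\frac{2\dn v_j}{\cn^2v_j}\,\frac{x}{x^2+c_{2j-1}}.
\]
Summing over $j$ gives \eqref{eq:average}, and the symmetries of $V$ give the last claim.
\end{proof}

\section{The Zolotarev approximants}\label{sec:zolo}

A rational function has \emph{type} $(d_1,d_2)$ if its numerator and denominator have degrees at most $d_1$ and $d_2$. Coefficients are real; Remark~\ref{rem:complex} shows that complex ones give no smaller error.

\subsection{Optimality}

The function $\sigma_m$ is odd, and it is positive and nonconstant on $[1,R]$. Let $a<b$ be its minimum and maximum there, and put
\[
 s_m:=\frac{2\sigma_m}{a+b},\qquad E_m:=\frac{b-a}{b+a}\in(0,1).
\]
Then $s_m$ maps $[1,R]$ onto $[1-E_m,1+E_m]$. The following theorem contains \cite[Thm.~4.1]{GPTV}. It also covers competitors of type $(2m,2m)$, which is needed later because the type $(2m-1,2m)$ is not preserved by M\"obius substitutions.

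\begin{theorem}[Zolotarev]\label{thm:zolo}
There is a constant $D>0$ such that
\begin{equation}\label{eq:product}
 s_m(x)=Dx\,\frac{\prod_{j=1}^{m-1}(x^2+c_{2j})}{\prod_{j=1}^m(x^2+c_{2j-1})}.
\end{equation}
On $J=[-R,-1]\cup[1,R]$, the error $\sgn-s_m$ takes its extreme values $\pm E_m$ alternately at $4m+2$ points. The best uniform approximants of type $(2m,2m)$ to $\sgn$ on $J$ are exactly $s_m$ and $(1-E_m^2)/s_m$. In particular, $s_m$ is the unique best approximant of type $(2m-1,2m)$.
\end{theorem}

\begin{proof}
\emph{Zeros.} By \eqref{eq:rule}, $\sigma_m(x)=xp(x^2)/\prod_j(x^2+c_{2j-1})$, where $p$ has degree $m-1$ and a positive leading coefficient. For $1\le j<m$, evaluating \eqref{eq:average} at $u=2jh+iK'$ by means of \eqref{eq:shift} gives
\[
 \sigma_m\big(i\sqrt{c_{2j}}\,\big)=-\frac{2ih}{\pi}\sum_{v\in V}\frac{\cn v}{\sn v}=0,
\]
since the terms for $v$ and $-v$ cancel. So the roots of $p$ are the $-c_{2j}$, which is \eqref{eq:product}.

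\emph{Equioscillation.} Being even and $2h$-periodic, $S$ attains its two extreme values $a$ and $b$, in some order, at points $u_0<u_1$ of $[0,h]$. It therefore attains them alternately at the $2m+1$ points
\[
 u_0<u_1<u_0+2h<u_1+2h<\cdots<u_1+(2m-2)h<2mh-u_0
\]
of $[0,K]$. Thus the error alternates between $\pm E_m$ at $2m+1$ points of $[1,R]$. As it is odd, it alternates at $4m+2$ points $x_0<\cdots<x_{4m+1}$ of $J$.

\emph{Comparison.} Let $s=f/g$, in lowest terms, be of type $(2m,2m)$ with $|\sgn-s|\le E_m$ on $J$. The involution $s\mapsto(1-E_m^2)/s$ preserves these conditions and interchanges the roles of $f$ and $g$. Neither polynomial vanishes on $J$, and since $s(-1)<0<s(1)$, one of them has the same sign on both intervals. After applying the involution if necessary, we may assume that $g>0$ on $J$.

Let $g_m>0$ be the denominator in \eqref{eq:product}. The polynomial $H=(s-s_m)gg_m$ has degree at most $4m$, and the numbers $(-1)^jH(x_j)$ are all nonnegative or all nonpositive. Its divided difference of order $4m+1$ vanishes:
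\[
 \sum_{j=0}^{4m+1}\frac{H(x_j)}{\prod_{\ell\ne j}(x_j-x_\ell)}=0.
\]
The denominators alternate in sign, so no two terms have opposite signs, and every term is zero. Hence $H$ has $4m+2$ zeros, and $s=s_m$. The only other candidate is therefore $(1-E_m^2)/s_m$. It has the same error, and its numerator has degree $2m$ in lowest terms.
\end{proof}

\subsection{The error}

The nome increases from $0$ to $1$ with the modulus. So every $p\in(0,1)$ is the nome of a unique modulus, which we denote by $\kappa_p$. By \eqref{eq:fourier}, $\varphi_p$ is positive and strictly decreasing on $[0,\pi]$, with $\varphi_p(\pi)/\varphi_p(0)=\kappa_p'$. Its relative oscillation is
\begin{equation}\label{eq:omega}
 \omega(p):=\frac{\varphi_p(0)-\varphi_p(\pi)}{\varphi_p(0)+\varphi_p(\pi)}
 =\frac{1-\kappa_p'}{1+\kappa_p'}
 =\frac{\sum_{\nu\ \mathrm{odd}}(p^\nu+p^{-\nu})^{-1}}{\sum_{\nu\ \mathrm{even}}(p^\nu+p^{-\nu})^{-1}},
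\end{equation}
where $\nu$ ranges over $\mathbb Z$. In the notation of \cite{GPTV}, let
\begin{equation}\label{eq:rho}
 G=\frac{\sqrt R-1}{\sqrt R+1},\qquad \mu=G^2,\qquad
 \rho=\exp\Big(-\frac{\pi\K(\mu')}{2\K(\mu)}\Big).
\end{equation}

\begin{lemma}\label{lem:error}
With $Q=\rho^m$ we have $E_m=\omega(Q)=\kappa_{Q^2}$ and
\begin{equation}\label{eq:bounds}
 \frac{4Q}{(1+Q^2)(1+3Q^2)}\le E_m\le4Q.
\end{equation}
On $J$, the error has modulus $E_m$ precisely at the points $\pm1/\dn(jh)$, $j=0,\ldots,2m$.
\end{lemma}

\begin{proof}
Insert \eqref{eq:fourier} into \eqref{eq:average}. The geometric sum $\sum_{v\in V}e^{i\nu\pi v/K}$ equals $2m(-1)^\ell$ if $\nu=2m\ell$ with $\ell\in\mathbb Z$, and vanishes otherwise. Therefore
\begin{equation}\label{eq:alias}
 S(u)=2\,\varphi_{q^{2m}}\Big(\frac{\pi u}{h}+\pi\Big),\qquad u\in\mathbb R.
\end{equation}
This locates the extrema and shows that $E_m=\omega(q^{2m})$.

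To express $q$ through $\rho$, take $m=1$. From $\sigma_1(1)=\sigma_1(R)$ we get $c_1=R$, so $\sigma_1$ is a multiple of $x/(x^2+R)$, and $\kappa'_{q^2}=a/b=2\sqrt R/(1+R)$. Since $\kappa_q'=1/R$, it follows from \eqref{eq:omega} that
\[
 \kappa_{q^2}=\frac{R-1}{R+1}=\omega(q),\qquad \omega(q^2)=G^2.
\]
As $R>1$ is arbitrary, $\kappa_{p^2}=\omega(p)$ holds for every $p\in(0,1)$. Taking $p=q^2$ shows that $\mu=G^2$ has nome $q^4$, that is, $\rho=q^2$. Hence $E_m=\omega(Q)=\kappa_{Q^2}$ for all $m$.

For the bounds put $a_\nu=Q^{|\nu|}/(1+Q^{2|\nu|})$. For $\nu\ge0$ we have $a_{\nu+1}\le Q^{\nu+1}\le2Qa_\nu$. Summing over even $\nu\ge0$ gives $\sum_{\mathrm{odd}}a_\nu\le4Q\sum_{\mathrm{even}}a_\nu$, which is the upper bound. The lower bound follows from two geometric series:
\[
 \sum_{\nu\ \mathrm{odd}}a_\nu\ge\frac{2Q}{(1+Q^2)(1-Q^2)},\qquad
 \sum_{\nu\ \mathrm{even}}a_\nu\le\frac12+\frac{2Q^2}{1-Q^2}=\frac{1+3Q^2}{2(1-Q^2)}.
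\]
Their quotient gives the left inequality in \eqref{eq:bounds}.
\end{proof}

\subsection{The filter}

Given $0<G<1$, define $R$ and $\rho$ by \eqref{eq:rho}. The filter of \cite{GPTV} is
\[
 r_m^{(Z)}(z)=\frac{1+s_m(t(z))}{2},\qquad t(z)=\sqrt R\,\frac{1+z}{1-z}.
\]
We can now state and prove the main result.

\begin{corollary}\label{cor:main}
For all $0<G<1$ and $m\ge1$, the function $r_m^{(Z)}$ is a best uniform approximant of type $(2m,2m)$ to $\ind_{[-G,G]}$ on $\Omega_G$, and among those with real coefficients it is the only one without real poles. Its error equioscillates at $4m+2$ points, with $\pm\infty$ counted as one point. The maximal error $E_m'$ satisfies
\begin{equation}\label{eq:main}
 \frac{2\rho^m}{(1+\rho^{2m})(1+3\rho^{2m})}\le E_m'=\frac{\omega(\rho^m)}{2}\le2\rho^m.
\end{equation}
The $2m$ poles of $r_m^{(Z)}$ are simple, lie on the unit circle, and form complex conjugate pairs.
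\end{corollary}

\begin{proof}
The map $t$ takes $[-G,G]$ onto $[1,R]$ and the rest of $\Omega_G$ onto $[-R,-1]$. Thus $s\mapsto(1+s\circ t)/2$ is a bijection of the rational functions of type $(2m,2m)$, under which the error on $\Omega_G$ at $z$ is half the error on $J$ at $t(z)$. Optimality, equioscillation, and \eqref{eq:main} follow from Theorem~\ref{thm:zolo} and Lemma~\ref{lem:error}.

The inverse map $z=(x-\sqrt R)/(x+\sqrt R)$ takes the simple poles $\pm i\sqrt{c_{2j-1}}$ of $s_m$ to nonreal conjugate pairs of modulus $1$. The other best approximant comes from $(1-E_m^2)/s_m$, whose poles at $x=0,\infty$ give real poles at $z=\mp1$.
\end{proof}

In particular, suppose that Theorem~\ref{thm:feast} applies with $r=r_m^{(Z)}$ and that $|\lambda_{n+1}|\ge G^{-1}$. Then the convergence factor for each $\lambda_j\in[-G,G]$ is at most $E_m'/(1-E_m')<1$, as used in \cite[\S5]{GPTV}.

\begin{remark}\label{rem:lower}
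The lower bound printed in \cite[Cor.~4.2]{GPTV} is $2\rho^m/(1+\rho^m)$. It follows from \eqref{eq:main} whenever $4\rho^m+3\rho^{3m}\le1$, and so for $\rho^m\le0.239$. It is false for $\rho^m\ge1/3$, because $E_m'<1/2$. For example, $m=1$ and $G=0.98$ give $E_1'=G^2/2=0.4802$, whereas $2\rho/(1+\rho)\approx0.56$. In the intermediate range it is decided by the exact value in \eqref{eq:main}.
\end{remark}

\begin{remark}\label{rem:complex}
Complex coefficients do not reduce the error (see \cite{IT95} for the complex problem in general). Let $s$ be complex of type $(2m,2m)$ with error $\varepsilon<1$ on $J$, and put $\varepsilon'=\sqrt{1-\varepsilon^2}$. On the real line, $\psi=2\operatorname{Re}s/(|s|^2+\varepsilon'^{\,2})$ is a real rational function of type $(4m,4m)$, and $1\le\psi\sgn\le1/\varepsilon'$ on $J$. Applying Theorem~\ref{thm:zolo} to $2\varepsilon'\psi/(1+\varepsilon')$ gives
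\[
 \frac{1-\varepsilon'}{1+\varepsilon'}\ge E_{2m}=\omega(Q^2)=\frac{1-\kappa'_{Q^2}}{1+\kappa'_{Q^2}},
\]
whence $\varepsilon\ge\kappa_{Q^2}=E_m$.
\end{remark}

\section{Comparison with earlier proofs}\label{sec:comp}

The change of variables in Corollary~\ref{cor:main} is that of \cite{GPTV}. The simplification concerns the two results to which it is applied.

\paragraph{Zolotarev's theorem}
The simplest earlier argument we know for general degree is the one outlined by Kennedy \cite[\S6]{Ken04}, following \cite{Akh90}. It introduces a second modulus by dividing a period. The structure theory of doubly periodic functions shows that the new elliptic sine is rational in the old one. One then matches zeros and poles, determines the multiplier and the new modulus, and follows both functions along the edges of a rectangle in the complex plane to see the oscillation. When $m$ is a power of two one can instead iterate a quadratic transformation (see, e.g., \cite[\S V.5]{Bra86}), but this does not reach other degrees.

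In our proof, rationality, the degree, and the poles are visible in the definition \eqref{eq:rule}. Equioscillation and optimality use a single modulus and a single identity, the addition formula \eqref{eq:add} for real arguments. A complex argument enters Theorem~\ref{thm:zolo} only to factor the numerator.

\paragraph{The error}
The corrected estimates in \cite[\S3 and App.~A]{BT17} start from the extremal value tabulated in \cite{Akh90}. They then use the transformations of Gauss and Landen and an infinite product derived from theta functions. Here the value comes from one geometric sum, the required Landen relation is the case $m=1$, and the bounds are termwise comparisons. Formula \eqref{eq:alias} is the classical transformation of order $2m$ in additive form, but it is obtained as a by-product, after optimality has been proved.

\section*{Summary}
Up to a constant factor, Zolotarev's approximant is a midpoint sum, and in the variable $u$ it is an average of translates of $\dn$. This one observation gives its zeros, its equioscillation, and its exact error, and hence the optimality of the FEAST filter for every $m\ge1$ and $0<G<1$. It also delivers the approximant directly in partial fractions with explicit positive weights, which is the form from which FEAST evaluates it.

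\begin{thebibliography}{99}

\bibitem{Akh90}
{\sc N.~I. Akhiezer}, {\em Elements of the Theory of Elliptic Functions}, AMS, Providence, RI, 1990.

\bibitem{BT17}
{\sc B.~Beckermann and A.~Townsend}, {\em On the singular values of matrices with displacement structure}, SIAM J. Matrix Anal. Appl., 38 (2017), pp.~1227--1248; arXiv:1609.09494.

\bibitem{Bog21}
{\sc A.~Bogatyr\"ev}, {\em Projective view at optimization problem for multiband filter}, Proc. Amer. Math. Soc., 149 (2021), pp.~3021--3035; arXiv:1912.00197.

\bibitem{Bra86}
{\sc D.~Braess}, {\em Nonlinear Approximation Theory}, Springer, Berlin, 1986.

\bibitem{Chiu02}
{\sc T.-W. Chiu, T.-H. Hsieh, C.-H. Huang, and T.-R. Huang}, {\em A note on Zolotarev optimal rational approximation for the overlap Dirac operator}, arXiv:hep-lat/0206007, 2002.

\bibitem{GPTV}
{\sc S.~G\"uttel, E.~Polizzi, P.~T.~P. Tang, and G.~Viaud}, {\em Zolotarev quadrature rules and load balancing for the FEAST eigensolver}, arXiv:1407.8078, 2014.

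\bibitem{HHT08}
{\sc N.~Hale, N.~J. Higham, and L.~N. Trefethen}, {\em Computing $A^\alpha$, $\log(A)$, and related matrix functions by contour integrals}, SIAM J. Numer. Anal., 46 (2008), pp.~2505--2523.

\bibitem{IT95}
{\sc M.-P. Istace and J.-P. Thiran}, {\em On the third and fourth Zolotarev problems in the complex plane}, SIAM J. Numer. Anal., 32 (1995), pp.~249--259.

\bibitem{Jac29}
{\sc C.~G.~J. Jacobi}, {\em Fundamenta Nova Theoriae Functionum Ellipticarum}, K\"onigsberg, 1829.

\bibitem{Ken04}
{\sc A.~D. Kennedy}, {\em Approximation theory for matrices}, arXiv:hep-lat/0402037, 2004.

\bibitem{KS02}
{\sc A.~Khare and U.~Sukhatme}, {\em A generalization of Landen's quadratic transformation formulas for Jacobi elliptic functions}, arXiv:math-ph/0204054, 2002.

\bibitem{ML05}
{\sc A.~A. Medovikov and V.~I. Lebedev}, {\em Variable time steps optimization of $L_\omega$-stable Crank--Nicolson method}, Russian J. Numer. Anal. Math. Modelling, 20 (2005), pp.~283--303.

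\bibitem{DLMF}
{\sc F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark}, eds., {\em NIST Handbook of Mathematical Functions}, Cambridge University Press, 2010.

\bibitem{Pol09}
{\sc E.~Polizzi}, {\em Density-matrix-based algorithm for solving eigenvalue problems}, Phys. Rev. B, 79 (2009), 115112.

\bibitem{Saa92}
{\sc Y.~Saad}, {\em Numerical Methods for Large Eigenvalue Problems}, Manchester University Press, 1992.

\bibitem{TP14}
{\sc P.~T.~P. Tang and E.~Polizzi}, {\em FEAST as a subspace iteration eigensolver accelerated by approximate spectral projection}, SIAM J. Matrix Anal. Appl., 35 (2014), pp.~354--390.

\bibitem{TW14}
{\sc L.~N. Trefethen and J.~A.~C. Weideman}, {\em The exponentially convergent trapezoidal rule}, SIAM Rev., 56 (2014), pp.~385--458.

\bibitem{Zol77}
{\sc E.~I. Zolotarev}, {\em Application of elliptic functions to questions of functions deviating least and most from zero} (in Russian), Zap. Imp. Akad. Nauk St. Petersburg, 30 (1877), no.~5.

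\end{thebibliography}

\end{document}
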